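# Gaussian EXP3 with Resets: Switching Bandits in High Dimension without Concavity

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the switching bandit model of Allesiardo and Féraud, mean rewards may change at every round, and only the N periods with a constant best arm are counted. We study this model when an arm is a vector of d parameters and the rewards are not concave. We assume that they are Lipschitz and α-quasar-concave: moving a fraction λ of the way to the best arm removes at least a fraction αλ of the gap. For such rewards, competing with the best fixed arm in hindsight takes $e^{\Omega(d)}$ rounds. Nevertheless, we give a polynomial-time algorithm whose regret against the best arm of each round is $\tilde O(d^5\alpha^{-2}\sqrt{NT})$, using one noisy reward per round. The rate $\sqrt{NT}$ and a polynomial dependence on $1/\alpha$ are necessary.**

## I. Introduction

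A bandit player repeatedly selects an arm and sees only the reward of that arm. In the *stochastic* formulation the mean rewards never change. In the *adversarial* formulation they are arbitrary, and the player is compared with the best fixed arm.

Allesiardo and Féraud [1] studied a formulation between the two. The means may go through $M$ stationary periods, but the regret should depend only on the number $N\le M$ of periods with a constant best arm. They suggested parameter tuning as a future application. There, the arms form a body in $\mathbb R^d$, a grid of arms is exponentially large, and the reward is rarely concave.

For finitely many arms, and for concave rewards, a bound in $N$ is obtained by running an adversarial algorithm. This leaves a basic question open. *Can a stable best arm make arbitrary drift harmless when the adversarial problem is intractable?*

**Summary of the Contributions.** We answer yes for quasar-concave rewards, a standard class in nonconvex optimization that contains all star-concave functions.

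- The algorithm EXP3.G runs in polynomial time and has regret $\tilde O(d^5\alpha^{-2}\sqrt{NT})$ against an adaptive adversary (Theorem 1 and Corollary 1). It also handles a best arm that moves continuously.
- For the same class, the regret against the best fixed arm can remain linear for $e^{\Omega(d)}$ rounds (Theorem 2).
- Every algorithm has worst-case regret $\Omega(\min\{T,\sqrt{NT}/\alpha\})$ (Theorem 3).

We know of no earlier $\mathrm{poly}(d)\sqrt T$ regret bound for this class, even when the reward function is fixed.

## II. Previous Works

With $K$ arms, EXP3.S [2] has regret $\tilde O(\sqrt{KNT})$ when tuned with $N$. EXP3.R [1] obtains $\tilde O(N\sqrt T)$ without this tuning, under a gap assumption. Against an oblivious adversary, the tuned rate was later reached without knowing $N$ [3], [4], and recently against arbitrary comparator sequences [5]. Against an adaptive adversary this is impossible [6], [7]. For Lipschitz rewards, changes of the best arm can be tracked [8], but Lipschitz bandits need a number of rounds exponential in the dimension.

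Foster et al. [9] showed that adversarial regret is governed by the convex hull of the model class. Chen and Rakhlin [10] treat constrained adversaries, which include those that keep the best arm fixed. These results reduce learning to the estimation of a complexity coefficient. They neither bound it for our class nor give efficient algorithms.

For concave rewards, Bubeck, Lee and Eldan [11] obtained $\mathrm{poly}(d)\sqrt T$ regret in polynomial time. Second-order methods improved the dependence on $d$ [12], [13], and switching regret is studied in [14].

Star-convexity appears in [15] and quasar-convexity in [16], [17]. Lee and Valiant [18] minimize a fixed star-convex function in polynomial time from nearly exact values. Gao, Li and Zhang [19] bound dynamic regret under a related condition, using gradients or several evaluations per round.

We borrow several ideas:

- contracting the sampling distribution toward a candidate arm [11];
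- Gaussian weights with quadratic estimates, and the use of nonnegative regret to keep the optimum in range [12];
- fixed share [20], used with Gaussian mixtures in [21];
- outlier removal [22];
- the confidence bonus of EXP3.P [2], and the shallow cuts of the ellipsoid method.

Two steps are specific to this paper. We show that a quadratic estimate is optimistic at the best arm without any concavity, because its cubic remainder can be charged to the regret of the current round. We also let up to $T$ restarted learners share $O(\log T)$ sampling distributions.

## III. Optimal Policy and Cumulative Regret

**Setting.** The arms form a closed convex set $X\subset\mathbb R^d$, given by a separation oracle. It contains the unit ball and is contained in the ball of radius $D\ge1$, both centered at $0$. The horizon is $T\ge3$.

At round $t$, an adversary who knows the past chooses a $D$-Lipschitz function $\mu_t:X\to[0,1]$ and a maximizer $x_t^*$ of it. The player then draws $z_t\in X$ and observes $Y_t\in[0,1]$, whose conditional mean is $\mu_t(z_t)$. We write $\mathbf E_t$ for the expectation given the past and the adversary's choice. The gap is $\Delta_t(x)=\mu_t(x_t^*)-\mu_t(x)$.

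**Assumption 1:** For a known $\alpha\in(0,1]$, and for all $t$, $z\in X$ and $\lambda\in[0,1]$,
$$\Delta_t\big((1-\lambda)z+\lambda x_t^*\big)\le(1-\alpha\lambda)\,\Delta_t(z).\tag{1}$$

This is $\alpha$-quasar-concavity, and $\alpha=1$ is star-concavity. Three examples show its scope.

- Let $\mu_t=\phi\circ h$, where $h$ is concave and $\phi$ has slopes in $[a,a']$ with $a>0$. Then (1) holds with $\alpha=a/a'$. This covers logistic click models.
- Every gap of the form $|x-x_t^*|$ times a nonnegative function of the direction of $x-x_t^*$ satisfies (1) with $\alpha=1$. Such a reward may have exponentially many ridges.
- Averages, minima and maxima of gaps with the same $x_t^*$ preserve (1).

**The optimal policy.** The optimal policy plays $x_t^*$ at round $t$, and the regret is $R_T=\sum_t\Delta_t(z_t)$. We assume that $x_t^*$ changes at most $N-1$ times, with $N\le T$, and that $\sum_t|x_{t+1}^*-x_t^*|\le P$. Nothing else relates $\mu_t$ to $\mu_{t+1}$.

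## IV. Algorithm

The algorithm has one free integer parameter $L\in[1,T]$. The others are
$$\ell=\ln(DT),\quad r=5\sqrt{d\ell},\quad A=17\sqrt{d\ell},\quad \rho=\frac1{4A},\quad b=45d\ell,\quad B=5b\sqrt\ell,$$
$$\tau=\frac{\alpha}{12B^3},\quad \lambda=1-\sqrt{1-\tau^2},\quad s=\frac\lambda\tau,\quad \kappa=\frac4{\alpha\tau^2},$$
$$V=\frac{9rb}{\alpha\tau},\quad \eta=\frac1{5V}\sqrt{\frac dL},\quad \gamma=6\ell\eta V .$$
Thus $\tau^2/2\le\lambda\le\tau^2$, $s\le\tau$ and $V=O(d^{9/2}\ell^6\alpha^{-2})$.

If $L<V^2$, the bound of Theorem 1 exceeds $T$ and the player may play $0$ throughout. We therefore assume $V^2\le L\le T$. In particular $\kappa\le T$, $\gamma\le1/2$ and $\eta V\le1/5$.

The algorithm keeps a list of *instances*. Instance $k$ has a weight $w_k>0$ and a Gaussian density $p_k$, with mean $m_k$ and covariance $\Sigma_k$. A fresh instance is added at every round, and plays the role of a reset.

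**The repair step** keeps the central part of each instance inside $X$.

> **Algorithm 1** Repair$(k)$
>
> Repeat:
> 1. If $\det\Sigma_k<e^{-8d\ell}$, delete the instance and stop.
> 2. If the $2d$ points $m_k\pm\rho\Sigma_k^{1/2}e_i$ all lie in $X$, stop.
> 3. Otherwise, separation gives a unit vector $u$ such that $a(x)=\langle u,\Sigma_k^{-1/2}(x-m_k)\rangle\ge-\rho$ on $X$. Multiply $p_k$ by $\exp\big((a+\rho)(A-a)/(2A^2)\big)$ and normalize it. Leave $w_k$ unchanged.

**The grouping step** collects instances that can share observations. For a set $G$ of instances, let $m_G$ and $\Sigma_G$ be the mean and covariance of their normalized mixture, and let
$$y_G(x)=\Sigma_G^{-1/2}(x-m_G).$$

> **Algorithm 2** Group()
>
> While the ungrouped instances have total weight above $1/T$:
> 1. Let $G$ be the set of ungrouped instances.
> 2. While some $k\in G$ has $\mathbf E_{p_k}|y_G|^2>30d\ell$, remove it from $G$ and recompute $y_G$.
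> 3. Declare $G$ a group.

**The EXP3.G algorithm** draws a group as EXP3 draws an arm, and plays near its mean. The observed reward is spread over all arms by the polynomial
$$Q(\xi,y)=\tau\langle\xi,y\rangle+\frac{\tau^2}2\big\langle\xi\xi^\top-I,\;yy^\top-I\big\rangle .\tag{2}$$

> **Algorithm 3** EXP3.G
>
> Start with an empty list. For $t=1,\dots,T$:
> 1. Add the instance $\mathcal N(0,D^2I)$ with weight $1/T$. Repair all instances and normalize the weights.
> 2. Form the groups $G_1,\dots,G_J$, of weights $W_1,\dots,W_J$. Let $W_0$ be the ungrouped weight.
> 3. Draw $j_t$ with probabilities $q_j=(1-\gamma)W_j/(1-W_0)+\gamma/J$, and independently draw $\xi\sim\mathcal N(0,I)$. With $G=G_{j_t}$, play $m_G+s\Sigma_G^{1/2}\xi$ if $|\xi|\le r$, and $m_G$ otherwise.
> 4. For each $j$, set $\beta_j=\eta^2V^2/q_j$ and
> $$\hat g_j(x)=\frac{[\![j=j_t,\ |\xi|\le r]\!]}{q_j}\;Y_t\,\big(1+\kappa\,Q(\xi,y_{G_j}(x))\big).$$
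> 5. Multiply the function $w_kp_k$ by $e^{\eta\hat g_j+\beta_j}$ if $k\in G_j$, and by $e^\eta$ if $k$ is ungrouped. Divide all these functions by their total integral $Z_t$.

### A. Analysis

Lemma 1 shows that there are few groups and that the arms played are feasible.

**Lemma 1:** We have $J\le2\ell$. For each group $G$ and each $|\xi|\le r$, the point $m_G+s\Sigma_G^{1/2}\xi$ lies in $X$.

**Proof:** Let $C_k$ be the second-moment matrix of $(1,x)$ under $p_k$. After repair,
$$\det C_k=\det\Sigma_k\ge e^{-8d\ell},\qquad \operatorname{tr}C_k\le1+D^2+dD^2/\rho^2\le(DT)^2 .$$
By concavity of $\ln\det$ and the trace bound, every convex combination of the $C_k$ has log-determinant in $[-8d\ell,4d\ell]$.

Consider the construction of one group from a set of weight $W$. Let $C=\sum_{k\in G}w_kC_k$ for the current $G$. A removed instance satisfies
$$\operatorname{tr}(C^{-1}C_k)=\frac{1+\mathbf E_{p_k}|y_G|^2}{\sum_{i\in G}w_i}>\frac{30d\ell}W .$$
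Since $w_k\operatorname{tr}(C^{-1}C_k)\le d+1$, its weight is below $W/4$. By concavity, its removal lowers $\ln\det C$ by at least $w_k\operatorname{tr}(C^{-1}C_k)>30d\ell\,w_k/W$.

Suppose that the removed weight exceeds $W/2$, and consider the first time it does. Then $\ln\det(C/W)<4d\ell-15d\ell=-11d\ell$. But a weight of at least $W/4$ remains, so
$$\ln\det(C/W)\ge-8d\ell-(d+1)\ln4\ge-11d\ell .$$
This is a contradiction. Each group therefore takes at least half of the ungrouped weight, and $J\le\lceil\log_2T\rceil\le2\ell$.

For the second claim, let $h$ be a nonconstant affine function that is nonnegative on $X$. Scale it so that $h=h_0+\langle u,y_G\rangle$ with $|u|=1$. After repair, $X$ contains $m_k+\Sigma_k^{1/2}\zeta$ whenever $|\zeta|\le\rho/\sqrt d$. The standard deviation of $h$ under $p_k$ is thus at most $h(m_k)\sqrt d/\rho$. For $k\in G$ we obtain
$$\|h\|_{L^2(p_k)}\le5A\sqrt d\;h(m_k),\qquad \|h\|_{L^2(p_k)}\le h_0+\sqrt{30d\ell}.$$
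Multiplying these bounds and averaging over the group gives
$$1\le5A\sqrt d\;h_0\,(h_0+\sqrt{30d\ell}).$$
Hence $h_0\ge1/(600d^{3/2}\ell)\ge sr$. Every such $h$ is therefore nonnegative where $|y_G|\le sr$, so this region lies in $X$. □

We next measure how well an instance covers a reference arm $x^\circ\in X$. Let $\delta=(DT)^{-3}$, and let $\nu$ be uniform on the ball of center $c=(1-\delta)x^\circ$ and radius $\delta$. This ball lies in $X$. The covariance of $\nu$ is $\sigma^2I$, with $\sigma^2=\delta^2/(d+2)$. For an instance $k$, define
$$S=\mathbf E_\nu\big|\Sigma_k^{-1/2}(x-m_k)\big|^2,\qquad \Psi=\ln\frac1{w_k}+\frac S2+\frac12\ln\det\frac{2\Sigma_k}{\sigma^2}.$$
Up to a fixed additive constant, $\Psi$ equals $-\mathbf E_\nu\ln(w_kp_k)$.

**Lemma 2:** We always have $\Psi\ge S/4\ge0$, and a fresh instance has $\Psi\le6d\ell$. If $\Psi\le16d\ell$, then:

(a) Repair neither deletes the instance nor increases $\Psi$.

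(b) If the instance belongs to a group $G$, then $\mathbf E_\nu|y_G|^2\le b^2$.

**Proof:** We have $S\ge\sigma^2\operatorname{tr}\Sigma_k^{-1}$. Since $\ln x\le x$, this gives $\ln\det(2\Sigma_k/\sigma^2)\ge-S/2$, and so $\Psi\ge S/4$. A fresh instance has $S\le1$ and $2D^2/\sigma^2\le(DT)^8$. Hence its potential is at most $\ell+\frac12+4d\ell\le6d\ell$.

Now let $\Psi\le16d\ell$, so that $S\le64d\ell$.

(a) We have $\Sigma_k\succeq(\sigma^2/S)I\succeq(DT)^{-8}I$, so the instance is not deleted. Consider a cut. On the support of $\nu$ we have $a\ge-\rho$. By symmetry about $c$, we also have $a\le2a(c)+\rho\le2\sqrt S+\rho\le A$. The multiplier is therefore at least $1$ on this support.

Under $p_k$, the variable $a$ is standard normal. With $v=1/(2A^2)$, the logarithm of the normalizing constant is
$$v\rho A-\frac12\ln(1+2v)+\frac{v^2(A-\rho)^2}{2(1+2v)}\le\frac v4-v+v^2+\frac v4\le0 .$$
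So the cut does not increase $\Psi$, and the argument applies again to the next cut.

(b) Write $x=m_k+\Sigma_k^{1/2}\zeta$. By Cauchy–Schwarz,
$$|y_G(x)|^2\le\big(|y_G(m_k)|^2+\|\Sigma_G^{-1/2}\Sigma_k^{1/2}\|_F^2\big)(1+|\zeta|^2).$$
The first factor equals $\mathbf E_{p_k}|y_G|^2$. Hence $\mathbf E_\nu|y_G|^2\le30d\ell\cdot65d\ell\le b^2$. □

In particular, the fresh instance survives its first repair, so the list is never empty in Step 2.

Lemma 3 is the central step. It shows that the estimate is optimistic near the best arm, and it is the only place where Assumption 1 is used.

**Lemma 3:** If $|x_t^*-x^\circ|\le1/(D\sqrt L)$ and $\mathbf E_\nu|y_{G_j}|^2\le b^2$, then
$$\mathbf E_t\big[\mathbf E_\nu\hat g_j\big]\ge\mu_t(x_t^*)-\frac9{\alpha\sqrt L}.$$

**Proof:** Write $G=G_j$. Extend $\mu_t$ and $\Delta_t$ to $\mathbb R^d$ by composing them with the Euclidean projection on $X$. They remain $D$-Lipschitz, with values in $[0,1]$. For $\xi\sim\mathcal N(0,I)$, put
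$$z=m_G+s\Sigma_G^{1/2}\xi,\qquad y=y_G(c),\qquad \bar\Delta=\mathbf E\Delta_t(z),$$
$$Q_c=Q(\xi,y),\qquad Q_\nu=\mathbf E_{x\sim\nu}Q(\xi,y_G(x)).$$
Then $|y|\le b$. Both $Q_c$ and $Q_\nu$ have mean zero and $L^2$ norm at most $\tau b+2\tau^2b^2\le1$.

Let $\Omega$ be the event that $|\xi|\le r$ and $|\langle\xi,y\rangle|\le B$. The Gaussian bound $\mathbf P(|\xi|>\sqrt d+x)\le e^{-x^2/2}$ gives $\mathbf P(|\xi|>r)\le T^{-8}$. With the one-dimensional tail bound, $\mathbf P(\Omega^c)\le3T^{-8}$.

*Contraction.* Let $z'=(1-\lambda)z+\lambda c$. We have $D|c-x_t^*|\le2/\sqrt L$, and $z\in X$ when $|\xi|\le r$. By (1) and the Lipschitz property,
$$\mathbf E\Delta_t(z')\le(1-\alpha\lambda)\bar\Delta+\frac{2\lambda}{\sqrt L}+T^{-8}.\tag{3}$$
Moreover $z'=m_G+s\Sigma_G^{1/2}\big(\sqrt{1-\tau^2}\,\xi+\tau y\big)$. Taking the ratio of the two Gaussian densities gives $\mathbf E\Delta_t(z')=\mathbf E[\Delta_t(z)\Lambda]$, where $\Lambda$ is Mehler's kernel:
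$$\Lambda=(1-\tau^2)^{-d/2}\exp\left(\frac{2\tau\langle\xi,y\rangle-\tau^2(|\xi|^2+|y|^2)}{2(1-\tau^2)}\right).$$

*Expansion.* Write $\ln\Lambda=a_1+a_2+a_3$, with
$$a_1=\tau\langle\xi,y\rangle,\qquad a_2=\frac{\tau^2}2\big(d-|\xi|^2-|y|^2\big),$$
$$a_3=-\frac d2\big(\ln(1-\tau^2)+\tau^2\big)+\frac{\tau^2}{1-\tau^2}\Big(a_1-\frac{\tau^2}2(|\xi|^2+|y|^2)\Big).$$
Let $u=\tau B\le1/10$. On $\Omega$, the quantities $d$, $|\xi|^2$ and $|y|^2$ are at most $B^2$. Therefore $|a_1|\le u$, $|a_2|\le u^2$ and $|a_3|\le1.2u^3$.

Since $Q_c=a_1+a_2+a_1^2/2$, Taylor's formula for the exponential gives, on $\Omega$,
$$|\Lambda-1-Q_c|\le|a_3|+\tfrac12\big|(\ln\Lambda)^2-a_1^2\big|+0.3u^3\le3u^3=\frac{\alpha\tau^2}4 .\tag{4}$$

*Charging the remainder.* Because $\Delta_t\ge0$ and $\Lambda\ge0$, inequality (4) and Cauchy–Schwarz on $\Omega^c$ yield
$$\mathbf E[\Delta_t(z)Q_c]\le\mathbf E\Delta_t(z')-\bar\Delta+\frac{\alpha\tau^2}4\bar\Delta+3T^{-8}+\sqrt3\,T^{-4}.$$
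Insert (3) and use $\lambda\ge\tau^2/2$. As $Q_c$ has mean zero,
$$\mathbf E[\mu_t(z)Q_c]=-\mathbf E[\Delta_t(z)Q_c]\ge\frac{\bar\Delta}\kappa-\frac{2\lambda}{\sqrt L}-T^{-3}.\tag{5}$$

*From $c$ to $\nu$.* Let $e=\Sigma_G^{-1/2}(x-c)$. Under $\nu$ it has mean zero and $\mathbf E_\nu|e|\le b$. Thus
$$Q_\nu-Q_c=\frac{\tau^2}2\,\mathbf E_\nu\big[\langle\xi,e\rangle^2-|e|^2\big].$$
The derivative of $\xi\mapsto\mu_t(z)$ along $e$ is at most $Ds\delta$ in absolute value. Gaussian integration by parts gives
$$\big|\mathbf E\big[\mu_t(z)(\langle\xi,e\rangle^2-|e|^2)\big]\big|\le Ds\delta\,|e| .$$
Replacing $Q_c$ by $Q_\nu$ on the left of (5) therefore costs at most $Ds\delta b\le T^{-3}$.

Finally, $\mathbf E_t[\mathbf E_\nu\hat g_j]=\mathbf E\big[\mu_t(z)(1+\kappa Q_\nu)[\![|\xi|\le r]\!]\big]$. Dropping the indicator changes this by at most $(1+\kappa)T^{-4}$. It is thus at least
$$\mathbf E\mu_t(z)+\bar\Delta-\frac{2\kappa\lambda}{\sqrt L}-2\kappa T^{-3}-(1+\kappa)T^{-4}.$$
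The first two terms sum to $\mu_t(x_t^*)$. The claim follows from $\kappa\lambda\le4/\alpha$ and $\kappa\le T$. □

Lemma 4 relates the growth of the total weight to the reward actually earned.

**Lemma 4:** Step 5 maps each instance to a Gaussian instance, and at most doubles its covariance. Moreover
$$\mathbf E_tZ_t\le\exp\big(\eta\,\mathbf E_tY_t+22\ell\eta^2V^2+2\eta/T\big).\tag{6}$$
If $\mathbf E_\nu|y_{G_j}|^2\le b^2$, then also $|\mathbf E_\nu\hat g_j|\le V[\![j=j_t]\!]/q_j$.

**Proof:** Let $h$ be a quadratic polynomial of a Gaussian vector, with $\mathbf Eh^2\le1/8$. In suitable standard normal coordinates,
$$h=h_0+\sum_i\Big(a_i\zeta_i+\frac{c_i}2(\zeta_i^2-1)\Big).$$
Its variance is $v=\sum_i(a_i^2+c_i^2/2)$, so $|c_i|\le1/2$. Tilting by $e^h$ therefore gives a Gaussian whose covariance is at most doubled. Also
$$\ln\mathbf Ee^h=h_0+\sum_i\Big(\frac{a_i^2}{2(1-c_i)}-\frac{c_i+\ln(1-c_i)}2\Big)\le h_0+v .$$
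Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbf Ee^h\le1+\mathbf Eh+2\,\mathbf Eh^2.\tag{7}$$

For $|\xi|\le r$, we have $|Q(\xi,y)|\le\tau r|y|+\frac12\tau^2r^2(|y|^2+1)$. Any Gaussian vector satisfies $\mathbf E|y|^4\le3(\mathbf E|y|^2)^2$. Hence, for $k\in G_j$, the norm of $Q(\xi,y_{G_j})$ in $L^2(p_k)$ is at most $2\tau rb$. Since $1+2\kappa\tau rb\le V$,
$$\|\hat g_j\|_{L^2(p_k)}\le V[\![j=j_t]\!]/q_j .$$
The same computation in $L^1(\nu)$ proves the last claim of the lemma.

By Lemma 1, $q_j\ge3\eta V$. So (7) applies to $\eta\hat g_j$, and $\beta_j\le1/15$.

Under the mixture of $G_j$, the vector $y_{G_j}$ has mean $0$ and covariance $I$. By (2), **the average of $Q$ over this mixture is exactly zero**, for every $\xi$. Let $\bar\mu_j=\mathbf E_t[Y_t\mid j_t=j]$. The expected mass of $G_j$ after multiplication is then at most
$$W_je^{\beta_j}(1+\eta\bar\mu_j+2\beta_j)\le W_j(1+\eta\bar\mu_j+4\beta_j).$$
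Since $q_j\ge(1-\gamma)W_j\ge W_j/2$, we have
$$\sum_jW_j\bar\mu_j\le\mathbf E_tY_t+\gamma,\qquad \sum_jW_j\beta_j\le4\ell\eta^2V^2 .$$
The ungrouped mass grows by at most $2\eta/T$, and $\eta\gamma\le6\ell\eta^2V^2$. Summing these bounds gives (6). □

Theorem 1 bounds the expected cumulative regret.

**Theorem 1:** Under Assumption 1, for every $L\in\{1,\dots,T\}$, EXP3.G satisfies
$$\mathbf E[R_T]\le80\,V\ell\sqrt d\,\Big(\frac{2T}{\sqrt L}+\min\big\{(N-1)\sqrt L,\ DPL\big\}\Big)+1 .\tag{8}$$
Each round takes $T^2\,\mathrm{poly}(d,\ell)$ real-number operations and oracle calls.

**Proof:** Let $\omega_t=\mu_t(x_t^*)-\mathbf E_tY_t\ge0$, so that $\mathbf ER_T=\mathbf E\sum_t\omega_t$.

Fix a round $t_0$. Take $x^\circ=x_{t_0}^*$ and follow the instance created at $t_0$. Call a round $t\ge t_0$ *admissible* if $t<t_0+L$ and
$$|x_{t'}^*-x^\circ|\le\frac1{D\sqrt L}\quad\text{for all }t'\in[t_0,t].$$
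Let $\Psi_t$ and $\Psi_t^+$ be the potential of the instance after Steps 1 and 5 of round $t$.

*One round.* Suppose that $t$ is admissible, that the instance is present, and that $\Psi_t\le16d\ell$. Then
$$\Psi_t^+-\Psi_t=\ln Z_t-U_t,$$
where $U_t=\eta\mathbf E_\nu\hat g_j+\beta_j$ if the instance lies in $G_j$, and $U_t=\eta$ if it is ungrouped.

In the first case, Lemmas 2(b) and 4 show that $\eta\mathbf E_\nu\hat g_j$ is bounded by $1/3$ in absolute value and has conditional second moment at most $\beta_j$. Lemma 3 then gives
$$\mathbf E_te^{-U_t}\le\exp\Big(-\eta\mu_t(x_t^*)+\frac{9\eta}{\alpha\sqrt L}\Big).$$
In the second case the same bound holds because $\mu_t\le1$. Put
$$\varepsilon_0=22\ell\eta^2V^2+\frac{11\eta}{\alpha\sqrt L},\qquad H_t=\Psi_t^+-\Psi_t+\eta\omega_t-\varepsilon_0 .$$
By (6) and Cauchy–Schwarz, $\mathbf E_te^{H_t/2}\le1$. Note also that $L\varepsilon_0\le d\ell+1$.

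*One interval.* Set $H_t=0$ whenever one of the three conditions above fails. These conditions are determined before the draws of round $t$, so $\exp(\frac12\sum H_t)$ is a nonnegative supermartingale. By Ville's maximal inequality, all partial sums of the $H_t$ are at most $4\ell$, with probability at least $1-T^{-2}$.

On this event, we show by induction that the three conditions hold at every admissible round $t$, and that
$$\Psi_t^++\eta\sum_{t'=t_0}^t\omega_{t'}\le6d\ell+1+(d\ell+1)+4\ell\le13d\ell .\tag{9}$$
The potential starts at most at $6d\ell$. While it is at most $16d\ell$, repair neither deletes the instance nor raises the potential, by Lemma 2(a). The normalization in Step 1 raises it by at most $1/T$ per round. Summing the increments gives (9).

Since every $\omega_{t'}$ is nonnegative, (9) implies $\Psi_t^+\le13d\ell$. The instance therefore survives the next repair, and $\Psi_{t+1}\le16d\ell$. This completes the induction.

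As $\Psi_t^+\ge0$, the sum of the $\omega_t$ over the admissible rounds is at most
$$16d\ell/\eta=80V\ell\sqrt{dL}.$$

*The whole run.* With probability at least $1-1/T$, this bound holds for all $t_0$ simultaneously. Cut the horizon greedily into maximal admissible intervals. Each interval except the last either has length $L$, or ends because the best arm has moved by more than $1/(D\sqrt L)$. Their number is at most
$$1+\frac TL+\min\{N-1,\ DP\sqrt L\}.$$
The failure event contributes at most $1$ to the expected regret. This proves (8).

*Running time.* There are at most $T$ instances. By Lemma 4 and the trace bound in the proof of Lemma 1, each enters Repair with $\ln\det\Sigma_k=O(d\ell)$. A cut divides $\det\Sigma_k$ by $1+A^{-2}$, so Repair makes $O(d^2\ell^2)$ cuts. Grouping makes at most $2\ell T$ removals, each costing $T\,\mathrm{poly}(d)$. The updates of Step 5 are in closed form. □

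Corollary 1 follows by choosing $L$ in (8) and using $R_T\le T$.

**Corollary 1:** Let $\Gamma=d^5\alpha^{-2}\ln^7(DT)$. Under Assumption 1, the expected regret of EXP3.G is

- $O(\Gamma\sqrt{NT})$ for $L=\lceil T/N\rceil$;
- $O(\Gamma N\sqrt T)$ for $L=T$, which requires no knowledge of $N$;
- $O\big(\Gamma(\sqrt T+(DP)^{1/3}T^{2/3})\big)$ for $L=\min\{T,\lceil(T/(DP))^{2/3}\rceil\}$.

### B. Discussion

The number $M$ of stationary periods appears nowhere and may equal $T$. The first two bounds have the same form in $N$ and $T$ as those of EXP3.S and EXP3.R. They depend only logarithmically on the Lipschitz constant and on the size of $X$.

The model of [1] compares the player with an arm that is best *at every round*. The proof uses this twice. The inequality $\Delta_t\ge0$ turns the cubic remainder (4) into a fraction of the regret. The inequality $\omega_t\ge0$ keeps the best arm in the region where (4) is valid. The next section shows that the result fails for the usual adversarial benchmark.

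## V. Lower Bounds

We consider two problems. In both, $X$ is the unit ball and the adversary is oblivious.

**Problem 1.** The rewards are star-concave, but the player is compared with the best fixed arm.

**Theorem 2:** Let $\alpha=1$, $D=2$ and $T\le e^{(d-1)/32}/6$. For every player there is a sequence satisfying Assumption 1 such that, even with noiseless rewards,
$$\max_{x\in X}\sum_t\mu_t(x)-\mathbf E\sum_tY_t\ge\frac T{12}.$$

**Proof:** Write $x=(x_1,x')$, and draw $\theta$ uniformly from the unit sphere of $\mathbb R^{d-1}$. Define
$$\mu^\pm(x)=1-\frac12\Big(|x\mp e_1|-\big(\langle\theta,x'\rangle-\tfrac14|x'|\big)_+\Big).$$
The expression in the outer parentheses lies in $[0,2]$ and is positively homogeneous of degree one in $x\mp e_1$. So $\mu^\pm$ satisfies (1) with best arm $\pm e_1$. It is also $2$-Lipschitz. At each round, choose the sign by an independent fair coin.

The arm $(0,\theta)$ always earns $1-\frac12(\sqrt2-\frac34)>\frac23$. Outside the cone $\{\langle\theta,x'\rangle>|x'|/4\}$, the rewards do not depend on $\theta$, and their average over the sign is at most $1/2$.

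We use the cap bound [23]: if $\theta$ is uniform on the unit sphere of $\mathbb R^n$ and $|u|=1$, then $\mathbf P(\langle\theta,u\rangle>\epsilon)\le e^{-n\epsilon^2/2}$. Until she enters the cone, the player behaves as she would if the term containing $\theta$ were absent. She therefore enters it with probability at most $Te^{-(d-1)/32}\le1/6$.

Her expected reward is thus at most $7/12$ per round. Averaging over $\theta$ and the signs gives the required sequence. □

**Problem 2.** The best arm changes at most $N-1$ times, and the slope leading to it is as weak as Assumption 1 allows.

**Theorem 3:** Let $d\ge1$, $\alpha\in(0,1]$, $D=\alpha^{-2}$ and $N\le T$. For every player there is a sequence satisfying Assumption 1, with Bernoulli rewards, such that
$$\mathbf E[R_T]\ge\frac1{300}\min\Big\{T,\frac{\sqrt{NT}}\alpha\Big\}.$$

**Proof:** Use $N$ blocks of $n=\lfloor T/N\rfloor$ rounds, and keep the last function in any remaining rounds. Let $\varepsilon=\min\{1/4,\,1/(24\alpha\sqrt n)\}$. In each block, draw a new $\theta$ uniformly from $[-1,1]$ and set
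$$v=\frac{|x_1-\theta|}2,\qquad \varphi(v)=\min\{v^\alpha,\ v/\alpha^2\},\qquad \mu(x)=\frac12+\varepsilon\big(1-\varphi(v)\big).$$
This function is $D$-Lipschitz. Since $(1-\lambda)^\alpha\le1-\alpha\lambda$ for all $\lambda\in[0,1]$, it satisfies (1) with best arm $\theta e_1$.

For a fixed $x$, the variable $v$ has density at most $2$ on $[0,1]$, and $\mathbf E\varphi(v)\ge\mathbf Ev\ge1/4$. Moreover
$$\mathbf E\big(1-\varphi(v)\big)^2\le\alpha^2\,\mathbf E\ln^2v+\mathbf P(v\le\alpha^2)\le6\alpha^2 .$$

Condition on the earlier blocks. Compare the law of $\theta$ and of the current block with the law in which all rewards have mean $1/2$. Under the latter, the arms played are independent of $\theta$.

For $0\le a\le1/4$, the Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12+a)\le3a^2$. By the chain rule, the divergence from the second law to the first is at most $18n\varepsilon^2\alpha^2$. By Pinsker's inequality, their total variation distance is at most $3\alpha\varepsilon\sqrt n\le1/8$.

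The expected gap is therefore at least $\varepsilon/8$ at each round of the block. Summing over the blocks and using $Nn\ge T/2$ proves the claim. □

## VI. Conclusion

For quasar-concave rewards, the switching model of [1] is exponentially easier than the adversarial model. A best arm that rarely changes is enough for $\mathrm{poly}(d,1/\alpha)\sqrt{NT}$ regret in polynomial time, up to logarithmic factors, however the rest of the reward function drifts within the class.

The numerical constants are far too large for practical use, and we do not claim that the exponents of $d$ and $1/\alpha$ are optimal. The rate $\sqrt{NT}$ also requires tuning $L$. For finitely many arms such tuning is unavoidable against adaptive adversaries [6], [7]. We have not tried to remove it for oblivious ones.
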